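# Polynomial-Time Complete Causal Identification with Arbitrary Background Knowledge and a Fixed Number of Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial ancestral graph (PAG) represents the maximal ancestral graphs (MAGs) that conditional independences cannot distinguish. Background knowledge (BK) can determine further edge marks, but finding all of them is NP-hard, even when the BK is a single arrowhead. We show that this obstacle can be overcome when there are few latent variables. Suppose there are no selection variables and the true causal graph has at most $k$ latent variables. For every fixed $k$, we give a polynomial-time method for incorporating *arbitrary* correct edge marks and non-ancestor statements into a PAG. The method is *complete*: it identifies every mark shared by all MAGs consistent with the PAG and the BK. It is *sound* under the bound: every mark it orients is in the true MAG. Its core is an algorithm that finds a consistent MAG whenever one arises from at most $k$ latent variables. The same algorithm lists, with polynomial delay, a set of consistent MAGs containing all those that arise in this way. The degree of the polynomial depends on $k$.

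## 1. Introduction

Observational data usually determine a causal graph only up to Markov equivalence. Temporal order, experiments and domain expertise can remove part of the remaining uncertainty. Without latent variables, the rules of Meek (1995) extract all consequences of such knowledge about edges in polynomial time.

With latent variables, the equivalence class is represented by a PAG, and Zhang (2008a) left the corresponding problem open. Complete methods were found for tiered BK (Andrews et al., 2020) and local BK (Wang et al., 2023). In developing polynomial-delay MAG listing, Wang et al. (2025) gave locally complete rules for BK at one vertex, and showed that the available rules were incomplete for general BK. Wang & Zhou (2026) then proved that complete identification is NP-hard for one BK arrowhead, even without selection variables.

The known tractable cases restrict the BK or the shape of the PAG. This paper restricts the number of latent variables instead. The experiments of Wang et al. (2025), for example, hide three variables, whereas the class being searched allows any number of them. The bound does not make the search space small. One latent variable already produces every partial order on a complete graph.

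We prove that the bound nevertheless suffices. Assuming no selection variables, we obtain three results for every fixed $k$.

1. Given any PAG and any BK, a polynomial-time algorithm either returns a consistent MAG or correctly reports that no consistent MAG arises from at most $k$ latent variables (Thm. 1).
2. Arbitrary correct BK can be incorporated soundly and completely in polynomial time, provided that the true graph has at most $k$ latent variables (Thm. 2).
3. Under arbitrary BK, a set of consistent MAGs containing all those that arise from at most $k$ latent variables can be listed with polynomial delay (Thm. 3).

## 2. Preliminary

Vertices are uppercase letters and vertex sets are boldface. The input PAG $\mathcal P$ has $d$ vertices and $m$ edges. MAGs have no undirected edges. We write $\mathrm{Pa}$ and $\mathrm{Anc}$ for parents and ancestors, and each vertex is its own ancestor. If $U\leftrightarrow V$, then $U$ and $V$ are *spouses*.

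An *acyclic directed mixed graph (ADMG)* may join a pair by both a directed and a bi-directed edge. Its *districts* are the connected components of its bi-directed part. A directed acyclic graph (DAG) with latent variables has the same MAG as the ADMG obtained by latent projection.

**Fact 1** (Richardson & Spirtes, 2002; Richardson, 2003). The MAG of an ADMG $\mathcal G$ has the same m-separations and ancestor relations as $\mathcal G$. Vertices $A,B$ are adjacent in it if and only if $A,B\in\mathbf Q\cup\mathrm{Pa}(\mathbf Q)$ for a district $\mathbf Q$ of $\mathcal G[\mathrm{Anc}(\{A,B\})]$. Otherwise, $\mathrm{Anc}(\{A,B\})\setminus\{A,B\}$ m-separates them.

A *loyal equivalent graph (LEG)* is obtained from $\mathcal P$ by turning every $\circ\!\!\to$ into $\to$ and orienting the circle edges $\circ\!\!-\!\!\circ$ acyclically without unshielded colliders.

**Fact 2** (Zhang, 2008a; Zhang & Spirtes, 2005). Every LEG is a MAG in the class of $\mathcal P$. For every MAG in the class, some LEG contains all its directed edges.

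**Fact 3** (Zhang, 2008a). If $A\ast\!\!\to B\circ\!\!-\!\!\ast\, C$ in $\mathcal P$, then $A\ast\!\!\to C$. If moreover $A\to B$, then this edge is not $A\leftrightarrow C$.

Let $\mathbf K(V)$ be the *component* of $V$, that is, the set of vertices joined to $V$ by circle paths, including $V$. Write $U\Rightarrow V$ if $\mathcal P$ has $U\circ\!\!\to V$ or $U\to V$. This is a *cross edge*, and $U$ is a *cross parent* of $V$. Let $\mathrm{In}(V)$ consist of the cross parents and spouses of $V$ in $\mathcal P$.

We use three consequences of Fact 3 throughout.

- All edges inside a component are circle edges, since $\mathrm{In}$ is constant on a component and $V\notin\mathrm{In}(V)$.
- Vertices of a component have the same spouses, and hence the same cross parents. Indeed, let $A\leftrightarrow B\circ\!\!-\!\!\circ\, C$. The second clause of Fact 3 excludes $A\to C$, and $A\circ\!\!\to C$ would give $B\in\mathrm{In}(C)$.
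- A directed path in a LEG never returns to a component it has left, since this would give a directed cycle.

**Definition 1** (BK). BK is a pair $(\mathcal T,\mathcal N)$. The set $\mathcal T$ consists of required edges $X\to Y$, each on a cross edge $X\Rightarrow Y$ or a circle edge. The set $\mathcal N$ consists of pairs $(X,Y)$, adjacent or not, for which $X$ must not be an ancestor of $Y$. A MAG is *consistent* if it is in the class of $\mathcal P$ and meets these requirements.

On an edge between $X$ and $Y$, a tail at $X$ is expressed by $X\to Y\in\mathcal T$, and an arrowhead at $X$ by $(X,Y)\in\mathcal N$. Thus Def. 1 covers all BK about marks.

**Definition 2.** A MAG is *$k$-realizable* if it is the MAG of a DAG with at most $k$ latent variables and no selection variables. The latent variables may have any parents and children.

## 3. The Proposed Method

Sec. 3.1 describes the difficulty, Sec. 3.2 introduces the rules and a feasibility test, and Sec. 3.3 gives the algorithm. Its scope is discussed in Sec. 3.4. The proofs are in App. A.

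### 3.1. Revisiting the incorporation of BK

Suppose $\mathcal P$ contains $X\circ\!\!\to Z\to V\circ\!\!\to C$ and the BK requires $X\leftrightarrow C$. The path must be broken, either by $X\leftrightarrow Z$ or by $V\leftrightarrow C$. Each option may conflict with choices made elsewhere, so a direct search branches on every such path.

Our method always tries to break the last edge. If that conflicts with the choices made so far, it concludes that $X$ is not an ancestor of $V$. This inference is invalid in general, because an earlier choice may be at fault. The main result is that, with $k$ latent variables, it becomes valid once a bounded number of vertices have been guessed.

### 3.2. The proposed rules and the admissibility test

We first describe sets of edges that can be broken together.

**Definition 3** (Pattern). Let $\mathcal H$ be a LEG and $\Gamma$ a reflexive symmetric relation on its vertices. Write $\Gamma(U)$ for the set of vertices related to $U$. A directed edge is *soft* if its ends are related, and *hard* otherwise. The relation $\Gamma$ is a *pattern* on $\mathcal H$ if:

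- (P1) distinct related vertices are adjacent;
- (P2) every soft edge $U\to W$ has $\mathrm{Pa}(U)\subseteq\mathrm{Pa}(W)$ and $\Gamma(U)\subseteq\Gamma(W)$;
- (P3) spouses are related.

Let $\mathcal H_\Gamma$ be the ADMG with the directed edges of $\mathcal H$ and a bi-directed edge between any two distinct related vertices.

**Proposition 1.** *If $\Gamma$ is a pattern on $\mathcal H$, then deleting any set of soft directed edges from $\mathcal H_\Gamma$ gives an ADMG whose MAG is in the class of $\mathcal P$.*

The algorithm maintains a set $\mathcal O\supseteq\mathcal N$ of non-ancestor pairs, closed under two rules.

- $\mathcal E_1$: Let $(X,C)\in\mathcal O$. If $V\to C\in\mathcal T$, add $(X,V)$. If $X\to V\in\mathcal T$, add $(V,C)$.
- $\mathcal E_2$: Let $(X,C)\in\mathcal O$ with $X,C$ distinct and nonadjacent. If $V\Rightarrow C$ or $V\circ\!\!-\!\!\circ\, C$, add $(X,V)$.

The guess, called the *advice*, is a collection of groups of triples $(A,B,E)$. Here $A\Rightarrow B$, and $E$ is a vertex or a blank. Let $\mathrm{Late}(A,E)$ be the set of neighbors of $A$ in $\mathbf K(A)$ that are not adjacent to $E$, where a blank is adjacent to nothing. Put

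$$\mathbf L(A,B,E)=\{U\in\mathrm{In}(B): U=A,\text{ or }A\in\mathrm{In}(U),\text{ or }U\in\mathrm{Late}(A,E)\}.$$

For each triple, the pair $(A,B)$ is put in $\mathcal O$. The advice and $\mathcal O$ determine the following objects.

**Receivers.** A vertex $C$ is a *receiver* if $(X,C)\in\mathcal O$ for some $X\Rightarrow C$.

**Blocks.** For a circle edge between $U$ and $V$, write $U\sqsubseteq V$ if $U\to V\in\mathcal T$, or $(V,U)\in\mathcal O$, or $U$ is a receiver, or $V\in\mathrm{Late}(U,E)$ for a triple $(U,B,E)$. The strongly connected components of $\sqsubseteq$ are the *blocks*. Let $\mathbf R$ be the union of the blocks that contain a receiver.

**Initial edges.** The set $\mathcal S_0$ consists of:

- every $V\Rightarrow C$ for which some $(X,C)\in\mathcal O$ has $X\Rightarrow C$ and either $X=V$ or $X\Rightarrow V$;
- every $U\Rightarrow B'$ with $U\in\mathbf L(A,B,E)$, where $(A,B,E)$ and $(A',B',E')$ are triples of the same group, possibly equal.

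Fix an ordering of the vertices that agrees with $\mathcal T$. If there is none, no consistent MAG exists.

**Definition 4** (Admissible set). A *schedule* orders the blocks of each component so that:

1. if $U\sqsubseteq V$, the block of $U$ is not later than the block of $V$;
2. each block, together with its neighbors in earlier blocks of the component, is complete.

Using the fixed ordering inside blocks, a schedule determines a LEG. A set $\mathcal S$ of cross edges into $\mathbf R$ is *admissible* if the LEG of some schedule has a pattern that relates the ends of every edge in $\mathcal S$ and any two vertices of the same block.

**Proposition 2.** *Suppose the receivers of each component lie in one block. Then admissibility can be decided in polynomial time, and a suitable schedule and pattern can be found when they exist.*

### 3.3. Polynomial-time identification

---

**Algorithm 1** EXTEND

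**Require:** a PAG $\mathcal P$, BK $(\mathcal T,\mathcal N)$, and advice

1. Let $\mathcal O$ consist of $\mathcal N$ and the pairs $(A,B)$ of the advice.
2. Close $\mathcal O$ under $\mathcal E_1,\mathcal E_2$. Compute the blocks and $\mathcal S_0$.
3. **Fail** if $\mathcal O$ contains a pair $(X,X)$, or two receivers of one component lie in different blocks, or $\mathcal S_0$ is not admissible.
4. Set $\mathcal S=\mathcal S_0$. For each $(X,C)\in\mathcal O$ with $X\Rightarrow C$, and each $V\Rightarrow C$ with $(X,V)\notin\mathcal O$:
   - if $\mathcal S\cup\{V\Rightarrow C\}$ is admissible, add this edge to $\mathcal S$;
   - otherwise, add $(X,V)$ to $\mathcal O$ and go to Line 2.
5. Take a LEG $\mathcal H'$ and a pattern $\Gamma$ showing that $\mathcal S$ is admissible. From $\mathcal H'_\Gamma$, delete every directed edge outside $\mathcal T$ that is in $\mathcal S$ or inside a block.
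6. **Return** the MAG of the resulting ADMG.

---

For $k\ge1$, we run Alg. 1 on all advice of the following shape. There is one group for each pair $(\Lambda,\pi)$, where $\pi$ is a partition of $\{1,\dots,k\}$ and $\Lambda$ is a part of $\pi$ with $|\Lambda|\geq2$. This group has at most $|\Lambda|$ triples. The total number of triples is at most

$$N_k=k(b_k-b_{k-1}),$$

where $b_k$ is the $k$-th Bell number. In particular, $N_1=0$, $N_2=2$ and $N_3=9$.

**Theorem 1.** *For any PAG without selection variables and any BK, every graph returned by Alg. 1 is a consistent MAG. If some consistent MAG is $k$-realizable, then at least one of the runs above returns a graph. The total time is $(d+1)^{3N_k}\,\mathrm{poly}(d,N_k)$. If $\mathcal P$ has no bi-directed edge, then $k-1$ groups of at most $k$ triples suffice, and the time is $d^{O(k^2)}$.*

To incorporate BK, first copy its marks into $\mathcal P$. For each remaining circle, apply Thm. 1 twice, adding to the BK first a tail and then an arrowhead at that circle. If exactly one attempt succeeds, orient the circle accordingly. If both succeed, keep the circle. If neither succeeds, report that the BK or the bound $k$ is wrong.

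**Theorem 2** (Sound and complete). *Fix $k$. Suppose the true DAG has at most $k$ latent variables and no selection variables, $\mathcal P$ is its PAG, and the BK is correct. The procedure above runs in polynomial time and has the following properties.*

1. *Every mark it orients is in the true MAG.*
2. *For every circle it leaves, it finds two consistent MAGs with different marks there. Hence it orients every mark shared by all consistent MAGs.*

### 3.4. Discussions

The running time cannot be polynomial in both $d$ and $k$ unless P = NP. Every MAG with $m$ edges is $m$-realizable, so for $k=m$ the two properties in Thm. 2 determine exactly the invariant marks. Computing these is NP-hard (Wang & Zhou, 2026, Corollary 1).

Completeness in Thm. 2 has its usual meaning and refers to all consistent MAGs. Soundness uses the bound on the true graph. The procedure may therefore orient additional true marks that follow from the bound, but we do not claim that it finds all of these. Likewise, a MAG returned by Alg. 1 need not itself be $k$-realizable.

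For one latent variable, no guessing is needed. For larger $k$, the exponent grows quickly, so the result establishes tractability but does not yet give a practical method.

## 4. MAG Listing with BK

Polynomial-delay listing of all consistent MAGs under arbitrary BK would decide an NP-hard problem. Thm. 1 gives a substitute that omits no $k$-realizable MAG.

**Theorem 3.** *Fix $k$. Given a PAG without selection variables and any BK, one can list a set of consistent MAGs that contains every $k$-realizable consistent MAG. The listing has no repetitions, polynomial delay and polynomial space.*

## 5. Related Works

The closest work is Wang & Zhou (2026). Besides hardness, it gives complete polynomial-time identification for tail-only BK, and for BK at a fixed number of vertices in PAGs of bounded clique number. Venkateswaran & Perković (2024) prove completeness under graphical conditions. Borboudakis & Tsamardinos (2012) handle ancestral constraints by a search that is exponential in the worst case. These results do not bound the number of latent variables. Under that bound, Thm. 2 needs no further restriction on the PAG or the BK. Minimizing the number of latent variables is itself hard, already for marginal independences (Textor et al., 2015), and our method avoids that task.

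Several tools come from earlier work. Prop. 1 is a form of the edge-addition rule of Henson et al. (2014), also studied by Evans (2016). The search for a schedule follows the sink elimination of Dor & Tarsi (1992). Covered edges are used as in Chickering (1995), and the relation $\prec$ in App. A.1 plays the role of invisibility (Zhang, 2008b). The listing procedure branches on one circle at a time, as in Wang et al. (2025). The main new steps are the exchange of latent variables in Lemma 5 and the extension property in Lemma 9.

## 6. Conclusion

With a fixed bound on the number of latent variables and no selection variables, arbitrary marks and non-ancestor statements can be incorporated into a PAG soundly and completely in polynomial time. It remains open whether time $f(k)\,d^{O(1)}$ is possible, and whether selection variables can be allowed.

## References

Andrews, B., Spirtes, P., and Cooper, G. F. On the completeness of causal discovery in the presence of latent confounding with tiered background knowledge. *AISTATS*, 2020.

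Borboudakis, G. and Tsamardinos, I. Incorporating causal prior knowledge as path-constraints in Bayesian networks and maximal ancestral graphs. *ICML*, 2012.

Chickering, D. M. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

Dor, D. and Tarsi, M. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.

Evans, R. J. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 2016.

Henson, J., Lal, R., and Pusey, M. F. Theory-independent limits on correlations from generalized Bayesian networks. *New Journal of Physics*, 2014.

Meek, C. Causal inference and causal explanation with background knowledge. *UAI*, 1995.

Richardson, T. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 2003.

Richardson, T. and Spirtes, P. Ancestral graph Markov models. *Annals of Statistics*, 2002.

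Textor, J., Idelberger, A., and Liśkiewicz, M. Learning from pairwise marginal independencies. *UAI*, 2015.

Venkateswaran, A. and Perković, E. Towards complete causal explanation with expert knowledge. arXiv:2407.07338, 2024.

Wang, T.-Z., Qin, T., and Zhou, Z.-H. Sound and complete causal identification with latent variables given local background knowledge. *Artificial Intelligence*, 2023.

Wang, T.-Z., Du, W.-B., and Zhou, Z.-H. Polynomial-delay MAG listing with novel locally complete orientation rules. *ICML*, 2025.

Wang, T.-Z. and Zhou, Z.-H. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.

Zhang, J. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 2008a.

Zhang, J. Causal reasoning with ancestral graphs. *JMLR*, 2008b.

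Zhang, J. and Spirtes, P. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005.

## A. Proofs

### A.1. Patterns and the proof of Proposition 1

A reflexive symmetric relation $\Gamma$ *fits* a LEG $\mathcal H$ if the MAG of $\mathcal H_\Gamma$ is $\mathcal H$. Let $\Gamma^*$ relate $U$ and $V$ when they lie in the same district of $\mathcal H_\Gamma[\mathrm{Anc}(\{U,V\})]$.

**Lemma 1.** *(a) If $\Gamma$ fits $\mathcal H$, then $\Gamma^*$ is a pattern. (b) If $\Gamma$ satisfies (P1) and (P2), and $\Gamma^*$ satisfies (P3), then $\Gamma$ fits $\mathcal H$. In particular, every pattern fits.*

*Proof.* (a) Fact 1 gives (P1). It also gives (P3), since two spouses have no children among their joint ancestors. Let $U\to W$ be soft for $\Gamma^*$. By Fact 1, each parent of $U$ is adjacent to $W$, and so is a parent of $W$. If $Z\in\Gamma^*(U)$, concatenating paths inside $\mathrm{Anc}(\{Z,W\})$ gives $Z\in\Gamma^*(W)$.

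(b) The two graphs have the same ancestor relations, and the adjacencies of $\mathcal H$ are retained by Fact 1. Conversely, let $A,B$ be adjacent in the MAG of $\mathcal H_\Gamma$. By Fact 1, there is a sequence $A=Q_0,\dots,Q_t=B$ in $\mathrm{Anc}(\{A,B\})$ whose consecutive vertices are related, except that the first step may be $Q_0\to Q_1$ and the last may be $Q_{t-1}\leftarrow Q_t$. Take a shortest such sequence.

If an edge of $\mathcal H$ along it had a tail at an interior vertex, that edge would be soft, and (P2) would let us skip the vertex. Hence all interior vertices are colliders in $\mathcal H$. Fact 1 applied to $\mathcal H$ shows that $A,B$ are adjacent in $\mathcal H$. ∎

*Proof of Proposition 1.* By Lemma 1, $\mathcal H_\Gamma$ has the m-separations of $\mathcal H$. Delete the edges in reverse topological order of their tails. When $U\to W$ is deleted, the edges from $\mathrm{Pa}(U)$ into $W$ are still present.

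We use the walk form of m-connection: all colliders lie in the conditioning set, and all other vertices lie outside it. Consider a traversal of $U\to W$ on a connecting walk.

- If $U$ is an endpoint, or the other edge has a tail at $U$, use $U\leftrightarrow W$ instead.
- If the walk has $Z\ast\!\!\to U\to W$ with $Z\ne W$, use $Z\ast\!\!\to W$ with the same mark at $Z$. This edge exists by (P2).
- If the walk has $W\leftrightarrow U\to W$, remove this loop. The two occurrences of $W$ are both colliders or both not, and the merged occurrence has the same status.

Each replacement keeps the walk connecting and removes a traversal. So the deletion preserves all m-separations. ∎

For every pattern, we also have

$$U\Rightarrow Z\text{ is soft}\quad\Longrightarrow\quad\mathrm{In}(U)\subseteq\mathrm{In}(Z).\tag{1}$$

Indeed, a vertex of $\mathrm{In}(U)$ is adjacent to $Z$ by (P2) and (P3). It is not a child of $Z$, since the LEG is ancestral. It is not in $\mathbf K(Z)$, since $U$ is a cross parent of that whole component.

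For a LEG, let $\prec$ be the largest set of directed edges with the following property: if $U\prec W$, then $\mathrm{Pa}(U)\subseteq\mathrm{Pa}(W)$, and each spouse $S$ of $U$ has $S\leftrightarrow W$ or $S\prec W$. It exists because the property is preserved under unions. The soft edges of any pattern have the property, so they belong to $\prec$. The union of $\prec$ with its composition with itself also has the property, so $\prec$ is transitive.

**Lemma 2.** *Let $\Gamma$ be a pattern and $U\prec W$. Suppose every soft edge $U\to Z$ has $Z\prec W$ or $Z\in\Gamma(W)$. Then some pattern on the same LEG contains $\Gamma$ and relates $U$ to $W$.*

*Proof.* Add the pair $U,W$ to $\Gamma$. Consider an ancestral set in which this merges the district $\mathbf Q$ of $U$ with a different district containing $W$. We claim that $Q\prec W$ for all $Q\in\mathbf Q$.

Otherwise, take a shortest $\Gamma$-path in $\mathbf Q$ from $U$ to some $Q'\not\prec W$. Its previous vertex $Q$ has $Q\prec W$. If $Q'\leftrightarrow Q$, then $Q'\leftrightarrow W$, although the districts differ. If $Q'\to Q$, then $Q'\prec W$ by transitivity. Hence $Q\to Q'$ is soft. By (P2) and minimality, $Q=U$. The hypothesis now gives $Q'\in\Gamma(W)$, again a contradiction.

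Thus $\mathbf Q\cup\mathrm{Pa}(\mathbf Q)\subseteq\mathrm{Pa}(W)$, so the merger changes no adjacency in Fact 1. The enlarged relation fits, and Lemma 1(a) applies. ∎

### A.2. Proof of Proposition 2

Start with the reflexive symmetric relation given by the spouses, the blocks and $\mathcal S$. Whenever related $U,W$ form a cross edge $U\Rightarrow W$, or lie in one block with $U$ first, relate $W$ to all of $\Gamma(U)$. Call the result the *closure* of $\mathcal S$. Every pattern allowed by Def. 4 contains it. So we reject if it relates distinct nonadjacent vertices.

Otherwise, the closure has the following property:

> (†) Related vertices of one component lie in one block, and every cross edge with related ends points into $\mathbf R$.

This holds initially. Suppose $Z\in\Gamma(U)$ is being related to $W$. If $U,W$ lie in one block, then $Z$ has the same kind of edge to both, and (†) is inherited. Otherwise $U\Rightarrow W$, so $W\in\mathbf R$. If $Z\in\mathbf K(W)$ or $W\Rightarrow Z$, then $U\Rightarrow Z$, so $Z\in\mathbf R$. Since $\mathbf R$ has at most one block in each component, (†) is preserved.

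By (†), only the parent inclusions in (P2) remain to be ensured. Inside a block, they hold for every schedule. For a related cross edge $U\Rightarrow W$, they require two things. First, every cross parent of $U$ must be a cross parent of $W$, which is checked directly. Second, every neighbor of $U$ in $\mathbf K(U)$ that is not adjacent to $W$ must lie in a later block.

It remains to find a schedule with these additional precedence requirements. Build it from the end. At each step, remove a block that is complete together with its remaining neighbors in the component, and that is not required to precede a remaining block. If a schedule exists, the last block of its restriction to the remaining blocks qualifies. Hence the procedure succeeds exactly when a schedule exists. ∎

The proof also shows that the closure can always serve as the pattern in Def. 4.

### A.3. A normal form for explanations with $k$ latent variables

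A *labeling* assigns a set $\lambda(V)\subseteq\{1,\dots,k\}$ to each vertex. Two vertices *share* if their label sets intersect. Let $\Gamma_\lambda$ relate equal or sharing vertices, and write $\sim$ for $\Gamma_\lambda^*$. If $\Gamma_\lambda$ fits a LEG $\mathcal H$, then $\sim$ is a pattern on it. From now on, *soft* and *hard* refer to $\sim$ unless another pattern is named.

Let $\mathrm{Fd}(X)$, the *forced descendants* of $X$, be the vertices reachable from $X$ along hard edges and edges of $\mathcal T$, including $X$. A *witness* is a pair $(\mathcal H,\lambda)$ such that $\mathcal H$ is a LEG containing $\mathcal T$, the relation $\Gamma_\lambda$ fits $\mathcal H$, and $Y\notin\mathrm{Fd}(X)$ for all $(X,Y)\in\mathcal N$.

**Lemma 3.** *If a consistent MAG $\mathcal M$ is $k$-realizable, then a witness exists.*

*Proof.* Take a DAG for $\mathcal M$. Put $i\in\lambda(V)$ if its $i$-th latent variable has a directed path to $V$ with latent interior. The bi-directed edges of the latent projection $\mathcal G$ are the sharing pairs. Let $\mathcal H$ be a LEG containing the directed edges of $\mathcal M$. Then $\mathcal G$ is a subgraph of $\mathcal H_{\Gamma_\lambda}$, so the MAG of the latter has every adjacency of $\mathcal H$.

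Consider $P\to V$ in $\mathcal H$. In $\mathcal G$, the vertex $V$ has no child in $\mathrm{Anc}(\{P,V\},\mathcal G)$. By Fact 1, $P$ belongs to the district of $V$ in this set, or is a parent of that district in $\mathcal G$. Hence, for every district $\mathbf Q$ of a set that is ancestral in $\mathcal H$,

$$\mathrm{Pa}(\mathbf Q,\mathcal H)\subseteq\mathbf Q\cup\mathrm{Pa}(\mathbf Q,\mathcal G).$$

An additional adjacency between $A$ and $B$ would thus give a path in $\mathcal G$ whose interior vertices are colliders in $\mathrm{Anc}(\{A,B\},\mathcal H)\setminus\{A,B\}$. But this set m-separates $A$ and $B$ in $\mathcal H$, and therefore in $\mathcal G$. So $\Gamma_\lambda$ fits.

Finally, if $P\leftrightarrow V$ in $\mathcal M$, then $P$ has no child in $\mathrm{Anc}(\{P,V\},\mathcal G)$ either, so $P\sim V$. Thus every hard edge is directed in $\mathcal M$, and forced descendants are descendants in $\mathcal M$. ∎

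An edge $U\to V$ inside a component is *covered* if $\mathrm{Pa}(V)=\mathrm{Pa}(U)\cup\{U\}$. **Fix a witness with the most soft covered edges and, subject to this, the largest $\sum_V|\lambda(V)|$.**

If $U\to W$ is soft, adding $\lambda(U)$ to $\lambda(W)$ changes no district of an ancestral set. Therefore

$$U\to W\text{ is soft}\quad\Longleftrightarrow\quad U,W\text{ share}\quad\Longleftrightarrow\quad\emptyset\ne\lambda(U)\subseteq\lambda(W)\tag{2}$$

for every directed edge $U\to W$ of $\mathcal H$.

**Lemma 4.** *Let $C\notin\mathrm{Fd}(X)$.*

*(a) If $V\in\mathrm{Fd}(X)$ and $V\to C$, then $V\to C$ and $X\to C$ are soft edges.*

*(b) If $X\to C$ and $X\to V\to C$, then $V\to C$ is soft.*

*Proof.* (a) An edge from $\mathrm{Fd}(X)$ into $C$ is soft, so the parents of its tail are parents of $C$. Apply this backwards along a forced path from $X$ to $V$.

(b) If $V\in\mathrm{Fd}(X)$, use (a). Otherwise $X\to V$ and $X\to C$ are both soft, and (P2) gives $V\sim C$. ∎

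A *separator for $V$* is a vertex other than $V$ that is adjacent to all parents of $V$ in $\mathbf K(V)$, but neither to $V$ nor to any child of $V$ in $\mathbf K(V)$.

**Lemma 5.** *If $U\to V$ is covered and $\lambda(V)\neq\emptyset$, then $\lambda(U)=\lambda(V)$ or $V$ has a separator.*

*Proof.* By Lemma 1(b), a modified labeling fits if:

- (i) distinct sharing vertices are adjacent;
- (ii) every edge $Z\to W$ with sharing ends has $\lambda(Z)\subseteq\lambda(W)$ and $\mathrm{Pa}(Z)\subseteq\mathrm{Pa}(W)$;
- (iii) spouses are joined by a sharing path among their ancestors.

Suppose $\lambda(U)\subsetneq\lambda(V)$, and give $U$ the labels of $V$. Any other vertex sharing with $V$ is a soft parent, a spouse or a soft child of $V$. It is correspondingly a parent, a spouse or a child of $U$, with the inclusions in (ii). Sharing only grows, so we obtain a better witness, which is impossible.

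By (2), we may therefore assume that $\Lambda_U=\lambda(U)$ and $\Lambda_V=\lambda(V)$ are nonempty and disjoint. Let $\mathbf D$ be the set of proper descendants of $U$. By (2), each $W\in\mathbf D$ holds all or none of $\Lambda_U$, and all or none of $\Lambda_V$. If it holds either set, then $\mathrm{Pa}(U)\cup\{U\}\subseteq\mathrm{Pa}(W)$. **Exchange $\Lambda_U$ and $\Lambda_V$ at every vertex of $\mathbf D$.**

*The new labeling fits.* Sharing and inclusion can change only for a pair $Z\notin\mathbf D$, $W\in\mathbf D$ in which $W$ holds exactly one of the two sets and $Z$ meets their union. There are two cases.

- $Z$ is $U$ or a parent of $U$. Then $\lambda(Z)$ is contained in one of the two sets, $Z\to W$, and $\mathrm{Pa}(Z)\subseteq\mathrm{Pa}(U)\subseteq\mathrm{Pa}(W)$. So (i) and (ii) hold.
- $Z$ is a spouse of $U$ and $V$. Then $Z\sim W$ before the exchange, by (P2). If $Z\to W$, then (P2) would give $U\sim W$ and $V\sim W$, so $W$ would hold both sets. Hence $Z\leftrightarrow W$, and (i) and (ii) hold.

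In the second case, $Z$ has old sharing paths to $U$ in $\mathrm{Anc}(\{Z,U\})$ and to $V$ in $\mathrm{Anc}(\{Z,V\})$. Apart from $V$, their vertices lie outside $\mathbf D$ and in $\mathrm{Anc}(\{Z,W\})$. Replacing the last vertex of the appropriate path by $W$ gives a new sharing path from $Z$ to $W$. By (P2), a shortest old sharing path between two spouses among their ancestors consists of bi-directed edges of $\mathcal H$. Each of these survives or has just been replaced, which proves (iii).

*Edges that become hard.* Such an edge $Z\to W$ belongs to the first case. If $\lambda(Z)\subseteq\Lambda_V$, then $Z\to U\to W$ was a hard path. If $\lambda(Z)\subseteq\Lambda_U$ and $W$ is adjacent to $V$, then $Z\to V\to W$ was a hard path. Also, $Z\to W$ can be covered only if $Z=U$, since $U\in\mathrm{Pa}(W)$.

The exchange makes $U\to V$ soft. By the choice of the witness, it must enlarge some set of forced descendants or make a soft covered edge hard. Hence, in the original witness, there is a soft edge $U\to W$ with $W$ not adjacent to $V$, such that one of the following holds:

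- $W\notin\mathrm{Fd}(Z)$ for some $Z$ with $Z\to W$ and $V\in\mathrm{Fd}(Z)$;
- $U\to W$ is covered.

*$W$ is a separator.* We have $\mathrm{Pa}(V)\subseteq\mathrm{Pa}(W)$. Let $T\in\mathbf K(V)$ be a child of $V$ that is adjacent to $W$. If $W\to T$, then $W\in\mathbf K(V)$ and we have a forbidden unshielded collider. So $T\to W$, and $U\to W$ is not covered. By Lemma 4(a), either $T\in\mathrm{Fd}(Z)$ or $Z\to T$. In both cases, Lemma 4 makes $T\to W$ soft. Then $V\in\mathrm{Pa}(T)\subseteq\mathrm{Pa}(W)$, a contradiction. ∎

For $\lambda(V)\neq\emptyset$, let $\pi(V)$ be the finest partition of $\{1,\dots,k\}$ in which the labels of each ancestor of $V$ lie in one part. By (2), $\lambda(V)$ is a part of $\pi(V)$. The *type* of $V$ is $(\lambda(V),\pi(V))$. Two labeled vertices are related by $\sim$ exactly when their labels lie in one part of the join of their partitions. Hence

$$\text{vertices of the same type have the same labels and the same }\sim\text{-neighborhood.}\tag{3}$$

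A *run* is a connected component of the graph of soft covered edges.

**Lemma 6.**

*(a) Each run is a directed path of covered edges, and its vertices have equal labels and equal $\sim$-neighborhoods. Some topological order of $\mathcal H$ keeps every run consecutive.*

*(b) Let $X\to C$, and consider the parents $P\in\mathbf K(C)$ of $C$ with $P=X$ or $X\to P$. If all their edges into $C$ are soft, they all lie in the run of $C$. This holds in particular if $C\notin\mathrm{Fd}(X)$.*

*(c) If the first vertex $F$ of a run is labeled and has a parent in $\mathbf K(F)$, then $F$ has a separator.*

*Proof.* (a) By (2) and the first part of the proof of Lemma 5, the ends of a soft covered edge have equal labels. They therefore have equal types. A vertex has at most one covered incoming edge. It also has at most one soft covered outgoing edge, since two heads would share, and so be adjacent, while having equal parent sets. A parent from outside a run is a parent of its first vertex. So ordering the runs by their first vertices gives the required order.

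(b) The parents of $C$ in $\mathbf K(C)$ form a clique, ordered as $P_1,\dots,P_t$, and those in the statement form a final segment. Put $P_{t+1}=C$ and proceed backwards along this segment. Suppose $P_{j+1}$ is in the run of $C$. Its parents in the component are then $P_1,\dots,P_j$. It shares with $P_j$, so $P_j\to P_{j+1}$ is soft, and covered by (P2). The last sentence follows from Lemma 4.

(c) Let $U$ be the last parent of $F$ in $\mathbf K(F)$. If $U\to F$ is covered, it is hard, and Lemma 5 applies. Otherwise, $U$ has a parent $E\in\mathbf K(F)$ that is not adjacent to $F$. The other parents of $F$ in the component are parents of $U$, so they are adjacent to $E$. A child of $F$ in the component adjacent to $E$ would be an unshielded collider. Thus $E$ is a separator. ∎

### A.4. The correct advice

Call a cross edge $U\Rightarrow C$ *steep* if $C\notin\mathrm{Fd}(U)$ and $\lambda(U)\neq\lambda(C)$. By (2), this implies $\emptyset\ne\lambda(U)\subsetneq\lambda(C)$.

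For a type $\tau$ and a label $\alpha$, consider the steep edges $U\Rightarrow C$ with $C$ of type $\tau$ and $\alpha\in\lambda(U)$. If there are any, choose one, $A\Rightarrow B$, with $A$ earliest in a topological order of $\mathcal H$. Let $E$ be a separator for the first vertex of the run of $A$, or a blank if that vertex has no parent in its component. Put $(A,B,E)$ in the group of $\tau$. This advice has the shape given in Sec. 3.3, and we use it from now on.

**Lemma 7.**

*(a) For each triple, every vertex of $\mathrm{Late}(A,E)$ is in the run of $A$ or is a child of $A$. Every $U\in\mathbf L(A,B,E)$ has $U\sim B$.*

*(b) Let $U\Rightarrow C$ be steep, with $C$ of type $\tau$. Then $U\in\mathrm{In}(C')$ for every head $C'$ of type $\tau$ of a steep edge. For each $\alpha\in\lambda(U)$, the triple chosen for $(\tau,\alpha)$ has $U\in\mathbf L(A,B,E)$.*

*Proof.* (a) A parent of $A$ in its component but outside its run is a parent of the first vertex of the run. So it is adjacent to $E$. For the second claim, if $U\leftrightarrow B$, use (P3). If $U$ is a spouse of $A$ or is in its run, use (P2) for $A\to B$. Otherwise $A\to U\to B$, and Lemma 4(b) applies.

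(b) The vertices $U$ and $C'$ share, so they are adjacent. Since $\lambda(U)\subsetneq\lambda(C')$, the vertex $U$ is not a child of $C'$ and is not in its run. By Lemma 6(b), all parents of $C'$ in its component are in its run. Hence $U\in\mathrm{In}(C')$, and in particular $U\in\mathrm{In}(B)$.

Next, $U$ shares with $A$ and is not earlier. So $U=A$, or $A\in\mathrm{In}(U)$, or $A\to U$ is a soft edge inside a component. In the last case, (P2) makes $U$ a child of the first vertex of the run of $A$. Thus $U\in\mathrm{Late}(A,E)$. ∎

Call $\mathcal O$ *valid* if $C\notin\mathrm{Fd}(X)$ for every $(X,C)\in\mathcal O$. The set in Line 1 is valid.

**Lemma 8.** *The rules preserve validity. For a valid $\mathcal O$, every block lies in a run, and Line 3 does not fail.*

*Proof.* The claim for $\mathcal E_1$ is immediate. For $\mathcal E_2$, suppose $V\in\mathrm{Fd}(X)$. Since $X,C$ are nonadjacent, Lemma 4(a) shows that $C$ has no parent in $\mathrm{Fd}(X)$. So $C\to V$ lies inside a component. A forced path from $X$ to $V$ stays in this component, since a vertex from which it enters would be a parent of $C$. Going backwards along the path, each vertex is adjacent to $C$, as there are no unshielded colliders, and so is a child of $C$. This makes $X$ adjacent to $C$, a contradiction.

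By Lemmas 6(b) and 7(a), $U\sqsubseteq V$ implies that $U\to V$ or that $U,V$ lie in one run. By Lemma 6(a), every block therefore lies in a run.

All parents of a receiver in its component lie in its run. So this run starts at a source of the component. A connected acyclic orientation without unshielded colliders has only one source. The receivers of a component are therefore pairwise adjacent, and they lie in one block.

Every edge of $\mathcal S_0$ is soft, by Lemma 4, Lemma 7(a) and (3). Order the runs as in Lemma 6(a), and order the blocks inside each run consistently with $\sqsubseteq$. This is a schedule, since a run together with its earlier neighbors in the component is complete. Its LEG differs from $\mathcal H$ only by permutations within runs. The vertices of a run have the same $\sim$-neighborhood and the same parents outside the run, so $\sim$ remains a pattern. Thus $\mathcal S_0$ is admissible. Finally, validity excludes $(X,X)$. ∎

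### A.5. The extension property

The next lemma shows that Line 4 never rejects an edge that the witness needs to break, whatever edges were accepted before it.

**Lemma 9.** *Let $\mathcal O$ be valid and closed under the rules. Suppose $(X,C)\in\mathcal O$, $X\Rightarrow C$, $V\Rightarrow C$ and $V\in\mathrm{Fd}(X)$. If $\mathcal S\supseteq\mathcal S_0$ is admissible, then so is $\mathcal S\cup\{V\Rightarrow C\}$.*

*Proof.* Assume that $V\Rightarrow C$ is not in $\mathcal S_0$.

**Step 1: both $X\Rightarrow C$ and $V\Rightarrow C$ are steep.** Neither $X$ nor $V$ has $C$ as a forced descendant, so their label sets are nonempty subsets of $\lambda(C)$. If $X,V$ are distinct and nonadjacent, these subsets are disjoint and hence proper.

Otherwise, the definition of $\mathcal S_0$ leaves only the case that $X\to V$ lies inside a component. If $\lambda(X)=\lambda(C)$, then $\lambda(V)=\lambda(C)$ by (2). So it suffices to exclude the latter equality.

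Suppose it holds. By Lemma 4, $X$ and every $P$ with $X\to P\to V$ share with $C$, and hence with $V$. By Lemma 6(b), $X$ and $V$ lie in one run. A forced path between them stays in this run, so it uses only edges of $\mathcal T$. Then $\mathcal E_1$ gives $(V,C)\in\mathcal O$, which puts $V\Rightarrow C$ in $\mathcal S_0$, a contradiction.

**Step 2: a representative from the advice.** Fix a schedule for $\mathcal S$, with LEG $\mathcal H'$. Enlarge $\mathcal S$ to a maximal set that is admissible with this schedule, and let $\Gamma$ be its closure. We show that $\Gamma$ relates $V$ to $C$. Below, $\prec$ refers to $\mathcal H'$, while $\sim$ still refers to the witness.

Let $(A,B,E)$ be the triple chosen for the type of $C$ and some label of $V$. By Step 1 and Lemma 7(b), each of $X,V$ is a spouse of $B$ or has an edge of $\mathcal S_0$ into $B$. Since $X\Rightarrow C$ is also in $\mathcal S_0$, (P2) and Lemma 7(b) give

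$$V,C\in\Gamma(B),\qquad A\in\mathrm{In}(C),\qquad V\in\mathbf L(A,B,E).$$

Let $\mathbf J$ consist of $C$ and all $Z\in\mathbf R\cap\Gamma(B)$ with $C\Rightarrow Z$ and $C\sim Z$. Call an edge *wanted* if it is $V\Rightarrow C$, or if it is $U\Rightarrow W$ with $U,W\in\mathbf J$ and $U\sim W$.

**Step 3: if $U\Rightarrow W$ is wanted, then $U'\prec W$ for every $U'$ in the block of $U$.** Consider the cross edges $Y\Rightarrow W$ such that $Y\sim W$ and all $\mathcal H'$-parents of $Y$ in $\mathbf K(Y)$ are adjacent to $W$. These edges belong to $\prec$. Indeed, cross parents are the same in $\mathcal H$ and $\mathcal H'$, which gives the parent inclusion. If $S\leftrightarrow Y$, then all of $\mathbf K(S)$ are spouses of $Y$ and hence related to $W$ by $\sim$. So $S\leftrightarrow W$, or $S\Rightarrow W$ is another such edge.

A block in $\mathbf R$ has no earlier neighbor in its component, because such a neighbor would be adjacent to its receiver. Since the block also lies in a run,

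$$Y\in\mathbf R,\quad Y\Rightarrow W,\quad Y\sim W\qquad\Longrightarrow\qquad Y\prec W.\tag{4}$$

This settles the case $U\in\mathbf J$.

Now let $V'$ be in the block of $V$, so that $V'\sim C$. Let $P\in\mathbf K(V)$ be an $\mathcal H'$-parent of $V'$. We must show that $P$ is adjacent to $C$, and by (3) it is enough that $P\sim B$.

If $V$ is a spouse of $A$ or of $B$, then so is $P$, and $P\sim B$. Otherwise $V\Rightarrow B$ is soft for $\Gamma$. Then so is $V'\Rightarrow B$, and therefore $P\Rightarrow B$. If $A\Rightarrow V$, then $A\Rightarrow P$, and Lemma 4(b) gives $P\sim B$.

The remaining case is $V=A$ or $V\in\mathrm{Late}(A,E)$. Here $A$ is in the block of $V$ or is an earlier neighbor of that block. So $P=A$ or $P$ is adjacent to $A$. If $P=A$ or $A\to P$ in $\mathcal H$, Lemma 4 gives $P\sim B$. If $P\to A$ in $\mathcal H$, then $P$ is a parent of $C$, because $A\Rightarrow C$ is soft.

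**Step 4: $\Gamma$ relates the ends of every wanted edge.** Suppose not. Take an exception $U\Rightarrow W$ with $W$ latest in a topological order of $\mathcal H'$. We verify the hypothesis of Lemma 2. Let $U\to Z$ be soft for $\Gamma$.

If $Z$ is in the block of $U$, Step 3 gives $Z\prec W$. Otherwise, (†) gives $U\Rightarrow Z$ and $Z\in\mathbf R$. Also $B\in\Gamma(U)\subseteq\Gamma(Z)$. If $B\Rightarrow Z$, then $W\in\Gamma(B)\subseteq\Gamma(Z)$, as required.

In all other cases, $Z\sim B$. This is clear if $Z\leftrightarrow B$ or if the two lie in one block. Suppose $Z\Rightarrow B$. We claim that $A\in\mathrm{In}(Z)$.

- If $U\in\mathbf J$, this follows from $A\in\mathrm{In}(C)$ by applying (1) to $\sim$ and to $\Gamma$.
- If $U=V$ and $A\in\mathrm{In}(V)$, it follows from (1).
- Otherwise $U=V$, and $A$ is in the block of $V$ or is an $\mathcal H'$-parent of $V$ in $\mathbf K(V)$. Then (P1) and (P2) give $A\Rightarrow Z$.

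Thus $Z\in\mathbf L(A,B,E)$, and $Z\sim B$ by Lemma 7(a).

Now (3) gives $Z\sim C$, and (P2) gives $Z\sim W$. There are three possibilities.

- If $Z\leftrightarrow W$ or $Z\in\mathbf K(W)$, then $Z\in\Gamma(W)$. In the second case both lie in the single block of $\mathbf R$ in that component.
- If $Z\Rightarrow W$, then $Z\prec W$ by (4).
- If $W\Rightarrow Z$, then $Z\in\mathbf J$. So $W\Rightarrow Z$ is a wanted edge with a later head, and $Z\in\Gamma(W)$.

Since $U\prec W$ by Step 3, Lemma 2 allows $U\Rightarrow W$ to be added with the same schedule. This contradicts maximality. ∎

### A.6. Proof of Theorem 1

Each return to Line 2 adds a pair to $\mathcal O$, so there are at most $d^2$ such returns. With Prop. 2, one run takes polynomial time. There are at most $(d+1)^{3N_k}$ choices of advice.

*A returned graph is consistent.* By Prop. 1, it is in the class of $\mathcal P$. It contains $\mathcal T$, because the schedule respects $\mathcal T$ and no edge of $\mathcal T$ is deleted.

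Suppose the ADMG of Line 5 has a directed path from $X$ to $C$ for some $(X,C)\in\mathcal O$. Choose a shortest one over all such pairs, and let $V\to C$ be its last edge. By minimality and Line 3, $(X,V)\notin\mathcal O$. Hence $V\to C\notin\mathcal T$ by $\mathcal E_1$, and $X,C$ are adjacent by $\mathcal E_2$. Since $\mathcal H'$ is ancestral, three cases remain.

- $X\Rightarrow C$ and $V\Rightarrow C$. Then Line 4 put $V\Rightarrow C$ in $\mathcal S$.
- $X\Rightarrow C$ and $V\in\mathbf K(C)$. Then $C\sqsubseteq V$, so $V$ and $C$ lie in one block.
- $X\in\mathbf K(C)$. Then $C\sqsubseteq X$, so the whole path lies in one block.

In each case, Line 5 deleted $V\to C$, a contradiction.

*Some run returns a graph.* Suppose a consistent MAG is $k$-realizable. Take the witness of App. A.3 and the advice of App. A.4. When Line 4 adds $(X,V)$, Lemma 9 gives $V\notin\mathrm{Fd}(X)$. By Lemma 8, $\mathcal O$ therefore stays valid and the run never fails.

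Finally, suppose $\mathcal P$ has no bi-directed edge. By (2), two distinct vertices are related by $\sim$ exactly when they share. So (3) holds with $\lambda(V)$ alone as the type. Any two label sets are disjoint or nested, so at most $k-1$ distinct ones have two or more elements. Thus $k-1$ groups of at most $k$ triples suffice. ∎

### A.7. Proof of Theorem 2

There are at most $4m$ applications of Thm. 1. The attempt with the true mark always succeeds, since the true MAG is $k$-realizable and consistent with the enlarged BK. So no wrong mark is oriented. A circle remains only if both attempts succeed, and their outputs are the two required MAGs. ∎

### A.8. Proof of Theorem 3

Apply Thm. 1, and stop if no MAG is returned. Otherwise, search the assignments of the circles depth first, in a fixed order. At each node, keep one consistent MAG that agrees with the assignments made so far.

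First visit the child that agrees with this MAG. Then apply Thm. 1 to the BK enlarged by the assignments of the other child, and visit that child only if a MAG is returned. Output the MAG at each leaf.

Every visited node leads to an output, and distinct leaves give distinct consistent MAGs. No branch containing a $k$-realizable consistent MAG is discarded. The depth is at most $2m$, so the space is polynomial and each delay involves at most $2m+1$ applications of Thm. 1. ∎
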